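# An elementary derivation of the asymptotic condition number of the chopping and nodding matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chopped and nodded image of length $N$, with integer chopping amplitude $K\le N$, is obtained from the object by a rectangular second-difference matrix. Bertero, Boccacci, Di Benedetto and Robberto described the singular values of this matrix and stated that its condition number is asymptotic to $4q^2/\pi^2$ for large $q=\lfloor N/K\rfloor$. The order of growth is right, but the constant is not: $4/\pi^2$ must be replaced by $1/b^2$, where $b\approx2.36502$ is the zero of $\cot s+\coth s$ in $(0,\pi)$. We give a short, self-contained proof of the corrected theorem, with an error estimate. The necessary asymptotics are known from the theory of Toeplitz matrices, but that theory is not used here. One pair of singular vectors is checked with the addition formulae, and deleting two columns shows that it belongs to the smallest singular value.

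## 1. Introduction

Chopping and nodding remove the thermal background from an infrared image by combining exposures of neighbouring regions of the sky. If the displacement is $K$ sampling steps, each column of the result is $\mathbf g=\mathbf A\mathbf f$, where $\mathbf f\in\mathbb R^{N+2K}$ is the unknown brightness and

$$(\mathbf A\mathbf f)_m=-f_m+2f_{m+K}-f_{m+2K}\qquad m=1,\dots,N. \tag{1}$$

The amplification of noise in the inversion of (1) is governed by the condition number $\alpha=\sigma_1/\sigma_N$, where $\sigma_1\ge\dots\ge\sigma_N$ are the singular values of the *imaging matrix* $\mathbf A$. Throughout, $N\ge K$ and $N=qK+K_1$ with $0\le K_1<K$.

The main theorem of Bertero *et al* [1, theorem 2.2] has two parts. The first expresses the $\sigma_k$ through the singular values of two ordinary second-difference matrices. The second says that $\alpha$ is asymptotic to $4q^2/\pi^2$. All the difficulty lies in the smallest eigenvalue of the $M\times M$ Toeplitz matrix with diagonals $1,-4,6,-4,1$. For this eigenvalue [1] uses the estimate $\pi^4/M^4$ without proof, referring to [2].

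That estimate gives only the order of magnitude. The true constant is $(2b)^4\approx500.56$, as found by Parter [3]. Consequently **the second part of the theorem is false if 'asymptotic' means that the ratio tends to one**. We prove the theorem with the correct constant. This also proves the original statement if it is read as one about the order of growth.

Several proofs of Parter's formula are known, and Böttcher and Widom [4] give an account of them. One route starts from the Duduchava–Roch formula for the inverse matrix and proves convergence to the Green kernel of a fourth-order boundary value problem.

The work closest to ours, and the most elementary that we know, is that of Barrera and Grudsky [5] and of Barrera, Böttcher, Grudsky and Maximenko [6]. As described in [6], it starts from Elouafi's formulae for Toeplitz determinants [7] and derives two transcendental equations for the eigenvalues. It then locates $M$ roots and counts them, to decide which eigenvalue is which [6, proposition 5.2]. Finally it passes to the limit [6, proposition 6.1].

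Our proof needs no determinant, no second equation and no count of roots. It rests on two observations.

- For a suitably normalized sum of a cosine and a hyperbolic cosine, the single relation $\sin\theta=\sinh\varphi$ both gives the difference equation and makes all four boundary values equal. So only one number has to vanish.
- Deleting two columns leaves a matrix with a known spectrum. This identifies the singular value just constructed as the smallest, and also estimates the largest.

The ingredients are classical. The sum of a cosine and a hyperbolic cosine is the shape of the fundamental mode of a clamped bar [8], and comparison with a matrix diagonalized by sines is a standard device for band Toeplitz matrices [9]. Equation (6) below is equivalent to the case $j=1$ of [6, equation (6.1)], and our final passage to the limit is essentially the one in [6]. The contribution is the short way to this equation and to the identification of its root. Besides calculus, we use only the min–max characterization of singular values.

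Section 2 contains the whole proof. In section 3 the result is compared with the formula and the numerical data of [1].

## 2. Singular values of the imaging matrix

Let $\mathbf T_M$ be the $M\times(M+2)$ matrix

$$\mathbf T_M=\begin{pmatrix}-1&2&-1&&\\&\ddots&\ddots&\ddots&\\&&-1&2&-1\end{pmatrix} \tag{2}$$

and let $\tau_1^{(M)}\ge\dots\ge\tau_M^{(M)}$ be its singular values. All constants implied by the symbol $O$ are absolute.

**Definition 2.1.** We denote by $b$ the zero in $(0,\pi)$ of

$$F(s)=\cot s+\coth s. \tag{3}$$

It exists and is unique, because on this interval $F$ goes from $+\infty$ to $-\infty$ and $F'<-1$.

**Lemma 2.1.** *For $j=1,\dots,M$, the $j$th smallest singular value of $\mathbf T_M$ satisfies*

$$4\sin^2\frac{j\pi}{2(M+1)}\le\tau^{(M)}_{M+1-j}\le4. \tag{4}$$

**Proof.** The three diagonals of $\mathbf T_M$ are matrices of norms $1,2,1$, which gives the upper bound. Deleting the first and last columns leaves the symmetric matrix $\mathbf B=\operatorname{tridiag}(-1,2,-1)$, so $\|\mathbf T_M^T\mathbf y\|_2\ge\|\mathbf B\mathbf y\|_2$ for all $\mathbf y\in\mathbb R^M$. The vectors $\bigl(\sin\frac{mj\pi}{M+1}\bigr)_{m=1}^M$ are eigenvectors of $\mathbf B$, with eigenvalues given by the left-hand side of (4). The lower bound follows from the min–max principle. $\square$

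**Lemma 2.2.** *As $M\to\infty$,*

$$\tau_M^{(M)}=\frac{4b^2}{(M+2)^2}\bigl(1+O(M^{-2})\bigr). \tag{5}$$

**Proof.** Let $M\ge2$ and $n=M+2$. For $0<\theta<\pi/n$ define $\varphi>0$ by $\sinh\varphi=\sin\theta$. Choose $\theta$ so that

$$\cos\theta\,\cot n\theta+\cosh\varphi\,\coth n\varphi=0. \tag{6}$$

This is possible because the left-hand side is continuous and goes from $+\infty$ to $-\infty$. Put $\tau=4\sin^2\theta=4\sinh^2\varphi$ and

$$u(x)=\frac{\cos2\theta x}{\sin n\theta}+\frac{\cosh2\varphi x}{\sinh n\varphi}\qquad v(x)=\frac{\cos2\theta x}{\sin n\theta}-\frac{\cosh2\varphi x}{\sinh n\varphi}. \tag{7}$$

*The number $\tau$ is a singular value.* The operator $(Lw)(x)=-w(x-1)+2w(x)-w(x+1)$ multiplies $\cos2\theta x$ by $\tau$ and $\cosh2\varphi x$ by $-\tau$. Hence $Lv=\tau u$ and $Lu=\tau v$. By the addition formulae and (6),

$$u\Bigl(\frac{n\pm1}{2}\Bigr)=(\cos\theta\cot n\theta\mp\sin\theta)+(\cosh\varphi\coth n\varphi\pm\sinh\varphi)=0. \tag{8}$$

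Let $u_j,v_j$ be the values of $u,v$ at $j-(M+1)/2$. Since $u$ is even, (8) gives $u_{-1}=u_0=u_{M+1}=u_{M+2}=0$. Now $\mathbf T_M$ acts as $L$, and $\mathbf T_M^T$ acts as $L$ on a vector extended by two zeros at each end. Therefore $\mathbf u=(u_1,\dots,u_M)^T$ and $\mathbf v=(v_0,\dots,v_{M+1})^T$ satisfy

$$\mathbf T_M\mathbf v=\tau\mathbf u\qquad\mathbf T_M^T\mathbf u=\tau\mathbf v. \tag{9}$$

They are not both zero, because $u_1>v_1$. As $\tau>0$, (9) shows that neither is zero, and $\tau$ is a singular value.

*It is the smallest one.* We have $\theta<\pi/(M+1)<\pi/2$, so (4) with $j=2$ gives $\tau<\tau_{M-1}^{(M)}$. Hence $\tau=\tau_M^{(M)}$.

*Its size.* Put $s=n\theta$. Equation (6) forces $\cot s<0$, so $\pi/2<s<\pi$. From $\theta<\pi/n$ and $\varphi=\theta+O(\theta^3)$ we get $n\varphi=s+O(n^{-2})$ and $\cosh\varphi/\cos\theta=1+O(n^{-2})$. Since $\coth$ and its derivative are bounded on $[1,\infty)$, dividing (6) by $\cos\theta$ gives $F(s)=O(n^{-2})$. As $F'<-1$, it follows that $|s-b|\le|F(s)|=O(n^{-2})$. Substitution in $\tau=4\sin^2(s/n)$ yields (5). $\square$

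We can now prove the corrected form of theorem 2.2 of [1].

**Theorem 2.1.** *Let $N=qK+K_1$ with $q\ge1$ and $0\le K_1<K$. The singular values of $\mathbf A$ are positive, and they are obtained by joining the two lists*

$$\begin{cases}\tau_1^{(q+1)},\dots,\tau_{q+1}^{(q+1)}&\text{each taken }K_1\text{ times}\\[2pt]\tau_1^{(q)},\dots,\tau_q^{(q)}&\text{each taken }K-K_1\text{ times.}\end{cases} \tag{10}$$

*As $q\to\infty$, uniformly in $K$ and $K_1$,*

$$\alpha=\frac{(\lceil N/K\rceil+2)^2}{b^2}+O(1). \tag{11}$$

*In particular, $\alpha/q^2\to1/b^2$.*

**Proof.** Equation (1) couples only indices which are congruent modulo $K$. For $r=1,\dots,K$, the rows and columns with indices $r,r+K,r+2K,\dots$ form the matrix $\mathbf T_{q+1}$ if $r\le K_1$, and $\mathbf T_q$ otherwise. Up to permutations of rows and columns, $\mathbf A$ is the direct sum of these blocks. This proves (10), and positivity follows from (4).

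By (4) with $j=M$, the largest singular value of every block is $4+O(q^{-2})$. The largest block has $\lceil N/K\rceil$ rows, whether or not $K_1=0$. Taking the minimum of (5) over the blocks, we therefore have

$$\sigma_1=4\bigl(1+O(q^{-2})\bigr)\qquad\sigma_N=\frac{4b^2}{(\lceil N/K\rceil+2)^2}\bigl(1+O(q^{-2})\bigr). \tag{12}$$

Division gives (11). $\square$

## 3. Concluding remarks

No numerical computation is needed to see that the constant of [1] must be changed. Since $F(3\pi/4)=\coth(3\pi/4)-1>0$, we have $b>3\pi/4$, and so

$$\lim_{q\to\infty}\frac{\alpha}{4q^2/\pi^2}=\Bigl(\frac{\pi}{2b}\Bigr)^2<\frac49. \tag{13}$$

Numerically, $1/b^2\approx0.1788$ while $4/\pi^2\approx0.4053$. The expression $4M^2/\pi^2$ is the asymptotic condition number of the square matrix $\mathbf B$ in lemma 2.1. The two additional columns of $\mathbf T_M$ thus improve the conditioning, for large $M$, by a factor of about $2.27$.

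The computations in [1] agree with the corrected formula. For $N=128$ and $K=3$, so that $q=42$, the value reported there is $\alpha=362$. The main term of (11) is $45^2/b^2\approx362.0$, whereas $4q^2/\pi^2\approx714.9$. The practical conclusion of [1], that noise propagation is controlled by the ratio of the image size to the chopping amplitude, is unaffected.
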